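\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stability of the Fourier coefficients of a source in fractional heat equations: rational and irrational orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation for the fractional Laplacian $(-\partial_x^2)^s$ on $(-1,1)$, with zero exterior condition and source $f(x)\sigma(t)$. The factor $\sigma$ is known and Lipschitz with $\sigma(0)\ne0$, and the solution and its time derivative are measured on a nonempty open set $\omega$. For $s>1/2$, null controls express each Fourier coefficient of $f$ as a bounded functional of the data. We ask how much of this stability survives for $s\le 1/2$, and show that the answer depends on the arithmetic of $s$.
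Under an a priori $L^2$ bound on $f$, each fixed coefficient is H\"older stable, with an exponent depending only on $\omega$. If $s$ is irrational, every exponent below one is admissible. If $s$ is rational and $\omega$ is not dense, the admissible exponents are bounded away from one. For such $\omega$, the optimal exponent is continuous at the irrational points of $(0,1/2]$ and discontinuous at the rational ones, like Thomae's function. The penalized Hilbert Uniqueness Method (HUM) recovers the coefficient at every admissible rate.
\end{abstract}

\section{Introduction}

\subsection{The inverse problem}
Control-based methods for inverse source problems recover the unknown one Fourier coefficient at a time. The stability of a single coefficient is therefore the natural measure of what they can achieve. We study it for a nonlocal equation whose diffusion is too weak for null controllability.

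Let $\Omega=(-1,1)$, let $\omega\subset\Omega$ be nonempty and open, and let $T>0$. Consider
\begin{align}\label{HE}
\begin{cases}
\partial_t u+(-\partial_x^2)^s u=f(x)\sigma(t)&\text{in }\Omega\times(0,T),\\
u=0&\text{in }(\R\setminus\Omega)\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega,
\end{cases}
\end{align}
where $f\in L^2(\Omega)$ is unknown. Throughout the article we assume that
\[
\sigma\in W^{1,\infty}(0,T),\qquad \sigma(0)\neq0 .
\]
Let $\{\varphi_n\}$ be a real orthonormal basis of eigenfunctions of the fractional Laplacian with zero exterior condition, and set $f_n=(f,\varphi_n)_{L^2(\Omega)}$. We call $\theta\in(0,1]$ \emph{admissible for $f_n$} if there is a constant $C$ such that
\begin{align}\label{S}
|f_n|\le C\,\|f\|_{L^2(\Omega)}^{1-\theta}\,\|u\|_{H^1(0,T;L^2(\omega))}^{\theta}\qquad\text{for all }f\in L^2(\Omega).
\end{align}
The constant may depend on $n,s,\theta,\omega,T$ and $\sigma$. We write $\Theta_n(s)$ for the supremum of the admissible exponents.

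For $s>1/2$, Garc\'ia, Vidal and Zamorano \cite{GVZ} reconstruct $f_n$ from controls that steer $\varphi_n$ to zero. The existence of these controls makes $\theta=1$ admissible. They leave the range $s\le1/2$ open. Our question is: \emph{how ill-posed is one Fourier coefficient in this range?} One might expect the stability to deteriorate steadily as $s$ decreases. Instead, for $0<s\le1/2$ and every $n$, we prove the following.

\begin{enumerate}
\item Some exponent $\theta_0>0$ depending only on $\omega$ is admissible (Theorem \ref{th1}).

\item If $s$ is irrational, every $\theta<1$ is admissible, however small $s$, $\omega$ and $T$ are. No Diophantine condition is needed. A given $\theta<1$ is also admissible at all rational $s$ with sufficiently large denominator (Theorem \ref{th1}).

\item If $\omega$ is not dense in $\Omega$, then $\theta=1$ is never admissible, and $\Theta_n(s)<1$ at every rational $s$ (Theorem \ref{th2}). For such $\omega$,
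\[
\Theta_n(s)=1\quad\Longleftrightarrow\quad s\notin\mathbb Q .
\]

\item The admissible exponents characterize the polynomial growth rate of the penalized HUM cost for $\varphi_n$. The penalized controls give a reconstruction formula for noisy data with the corresponding H\"older rate (Theorem \ref{th3}).
\end{enumerate}

The arithmetic has a simple origin. Derivatives of the solution can be read off on $\omega$, and $\partial_t^k\partial_x^{2j}$ multiplies the wave $e^{-t|\xi|^{2s}+ix\xi}$ by $\pm|\xi|^{2(sk+j)}$. For irrational $s$ the exponents $sk+j$ become arbitrarily dense, which allows us to build very efficient low-pass filters from local operators. For rational $s$ the dispersion relation is algebraic, and this yields an obstruction. The main difficulty is that the eigenfunctions on $\Omega$ are not plane waves and $\partial_x$ does not commute with the operator. We handle it by following the part of $(-\partial_x^2)^su$ that lies outside $\Omega$ along with $u$ itself.

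\subsection{State of the art}
Source reconstruction through controls goes back to Yamamoto \cite{Yam}. It was developed for the heat equation in \cite{GOT} and for \eqref{HE} in \cite{GVZ}, the latter on the basis of the null controllability theorem of \cite{BH}. Lack of null controllability under weak diffusion was studied by Micu and Zuazua \cite{MZ} for controls with a fixed profile, and by Koenig \cite{Koe} on the line and the circle.

The closest work on individual states is that of Hartmann and Koenig \cite{HK}, on the circle with $s=1/2$. Their Corollary 1.13 shows that no nonzero analytic state is null controllable from a strict subarc. This is the counterpart of our statement that $\theta=1$ fails. Their method rests on the splitting of solutions into holomorphic and antiholomorphic parts, which is particular to that equation.

On the quantitative side, R\"uland and Salo \cite{RS} approximate general targets by exterior controls for all $s\in(0,1)$, at a cost exponential in a power of the inverse error. They use a quantitative form of the unique continuation property of \cite{GSU}. Lemma \ref{LA} below is a one-dimensional Fourier version of that idea. For the spectral fractional Laplacian, which is a different operator, stability estimates for the initial datum can be found in \cite{Cho,YL}. Arithmetic conditions on the orders appear in entanglement principles (see \cite{LL} and its references), which are uniqueness statements involving several fractional powers. We are not aware of an earlier estimate of the form \eqref{S} for \eqref{HE} with $s\le 1/2$, or of a result for this equation that separates rational from irrational orders.

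Among our tools, identity \eqref{WH} is the usual Wiener--Hopf formulation of a convolution equation on an interval; see \cite{CK} for a related treatment of a fractional eigenvalue problem. The filter is a M\"untz polynomial, and the mollifier in Lemma \ref{LA} is of Ehrenpreis type. We use the two-constants theorem and the Phragm\'en--Lindel\"of principle as in \cite{Ran}.

\subsection{Outline of the article}
Section \ref{sec2} fixes the notation and proves the auxiliary estimates, with the main new arguments in Sections \ref{sec24} and \ref{sec25}. Section \ref{sec3} contains the stability theorem and the obstruction at rational orders. Section \ref{sec4} treats the penalized HUM, and Section \ref{sec5} lists what remains open.

\section{Preliminary results}\label{sec2}

\subsection{Functional setting}
From now on $0<s\le1/2$ and $\alpha=2s$. Functions on $\Omega$ may be complex valued and are extended by zero. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\omega_T=\omega\times(0,T)$, and $\hat v(\xi)=\int v(x)e^{-ix\xi}dx$. The operator $(-\partial_x^2)^s$ is the Fourier multiplier $|\xi|^\alpha$. Its realization $A$ in $L^2(\Omega)$ is associated with the form
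\[
\frac{C_s}{2}\iint_{\R^2}\frac{|v(x)-v(y)|^2}{|x-y|^{1+\alpha}}\,dx\,dy=\frac1{2\pi}\int_\R|\xi|^\alpha|\hat v|^2d\xi
\]
on the functions of $H^s(\R)$ that vanish outside $\Omega$. It is positive and selfadjoint with compact resolvent, and $A\varphi_n=\lambda_n\varphi_n$.

We work with linear functionals $X$ of $v$. The letter $\lambda$ without an index denotes composition with $A$:
\[
(\lambda X)v:=X(Av).
\]

\subsection{Fractional Laplacian}
For $v\in D(A)$ let
\[
g_\pm(x)=-C_s\mathbf 1_{\{\pm x>1\}}\int_\Omega\frac{v(y)}{|x-y|^{1+\alpha}}\,dy
\]
be the two exterior parts of $(-\partial_x^2)^sv$. Define the functionals
\[
W(\xi)v=\hat v(\xi)\quad(\xi\in\C),\qquad G_\pm(\xi)v=e^{\pm i\xi}\hat g_\pm(\xi)\quad(\pm\Im\xi\le0).
\]
Clearly $|W(\xi)v|\le\sqrt2\,e^{|\Im\xi|}\|v\|$. With principal branches, put $\psi(\xi)=(\pm\xi)^\alpha$ for $\pm\Re\xi>0$, and
\[
\ell(z)=\frac{z^\alpha}{2\cos\pi s}\ \text{ if } s<\tfrac12,\qquad \ell(z)=-\frac{z\log z}{\pi}\ \text{ if } s=\tfrac12 .
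\]

\begin{lemma}\label{LWH}
The functional $G_\pm$ extends holomorphically to $\C\setminus\pm i[0,\infty)$, where $|G_\pm(\xi)v|\le C\|Av\|$. Moreover,
\begin{align}\label{WH}
(\psi-\lambda)W=e^{-i\xi}G_++e^{i\xi}G_-\qquad(\Re\xi\ne0),
\end{align}
and $E_\pm(\xi):=G_\pm(\xi)-\ell(\pm i\xi)e^{\pm i\xi}W(\xi)$ is entire.
\end{lemma}

\begin{proof}
We may take $v$ real. Test the equation for $Av$ with $v/\max(|v|,\delta)$, discard the nonnegative integral over $\Omega\times\Omega$, and let $\delta\to0$. This gives
\[
\|g_+\|_{L^1}+\|g_-\|_{L^1}\le C_s\int_\Omega\int_{|x|>1}\frac{|v(y)|}{|x-y|^{1+\alpha}}\,dx\,dy\le\|Av\|_{L^1}.
\]
The distribution $(-\partial_x^2)^sv-Av-g_+-g_-$ is supported in $\{-1,1\}$, so its Fourier transform is $e^{i\xi}P_1(\xi)+e^{-i\xi}P_2(\xi)$ with polynomials $P_1,P_2$. By the Riemann--Lebesgue lemma, $|\xi|^\alpha\hat v=e^{i\xi}P_1+e^{-i\xi}P_2+o(1)$ at infinity. Since $\int|\xi|^{\alpha}|\hat v|^2<\infty$ and $\alpha\le1$, both polynomials vanish. This proves \eqref{WH} on the real axis.

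In particular $|\xi|^\alpha|\hat v(\xi)|\le Ce^{|\Im\xi|}\|Av\|$ for real $\xi$, and then for all $\xi$ by the Phragm\'en--Lindel\"of principle. Thus \eqref{WH} defines the bounded extension of $G_+$ to the two upper quadrants, and that of $G_-$ to the two lower ones. Finally, at $\xi=iy$ with $y>0$, both $\psi(\xi)$ and $\ell(i\xi)$ jump by $2iy^\alpha\sin\pi s$ from left to right. So $E_+$ has no jump, and it is bounded near $0$. The case of $E_-$ is symmetric.
\end{proof}

Estimates involving $G_\pm$ or $\psi$ are always understood off their cuts.

\begin{lemma}\label{Leig}
Let $\varphi$ be a real eigenfunction of $A$ with eigenvalue $\mu^\alpha$, $\mu>0$. Then
\begin{align}\label{decay}
|G_\pm(\xi)\varphi|\le C|\xi|^{s-1},\qquad|\hat\varphi(\xi)|\le C|\xi|^{-1-s}\qquad(\xi\in\R,\ |\xi|\ge1),
\end{align}
and $G_+(\mu)\varphi\neq0$.
\end{lemma}

\begin{proof}
Eigenfunctions are bounded, since $e^{-tA}$ is dominated by the semigroup on $\R$. Solutions of the Dirichlet problem with a bounded right-hand side belong to $C^s(\R)$ \cite[Proposition 1.1]{ROS}, so $|\varphi(x)|\le C(1-|x|)^s$. Consequently $|g_+(1+y)|\le Cy^{-s}$ and $|g_+'(1+y)|\le Cy^{-1-s}$ for $y>0$, and likewise for $g_-$. Splitting the Fourier integral at $y=1/|\xi|$ and integrating the tail by parts gives the first bound. The second follows from \eqref{WH}.

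Suppose that $\hat g_+(\mu)=0$. Since $g_+$ is real, $\hat g_+(-\mu)=0$. By \eqref{WH}, $\hat g_-$ also vanishes at both points, and
\[
\int_\R\frac{|\xi|^\alpha-\mu^\alpha}{\xi^2-\mu^2}\,|\hat\varphi(\xi)|^2d\xi=\sum_\pm\int_\R\frac{\hat g_\pm(\xi)\hat\varphi(-\xi)}{\xi^2-\mu^2}\,d\xi .
\]
Each integrand on the right is holomorphic and $O(|\xi|^{-2})$ in the half-plane $\pm\Im\xi<0$, and continuous up to its boundary. The right side is therefore zero, whereas the left side is positive.
\end{proof}

\subsection{Nonlocal heat equation}
Let $w(t)=e^{-tA}f$. As in \cite{GVZ}, Duhamel's formula gives
\begin{align}\label{Duh}
u_t(t)=\sigma(0)w(t)+\int_0^t\sigma'(t-\tau)w(\tau)\,d\tau .
\end{align}
This is a Volterra equation of the second kind, so $\|u\|_{H^1(0,T;L^2(\omega))}$ and $\|w\|_{L^2(\omega_T)}$ are comparable. We may therefore use the latter norm in \eqref{S}.

\begin{lemma}\label{Ldual}
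Let $\theta$ be admissible for $f_n$, and let $\kappa=(1-\theta)/\theta$. For every $L\ge0$ there are $h\in L^2(\omega_T)$ and $r\in L^2(\Omega)$ such that
\begin{align}\label{dual}
\varphi_n=\int_0^Te^{-tA}h(t)\,dt+r,\qquad\|r\|\le e^{-L},\qquad\|h\|_{L^2(\omega_T)}\le Ce^{\kappa L},
\end{align}
with $C$ independent of $L$.
\end{lemma}

\begin{proof}
Young's inequality gives $|f_n|\le e^{-L}\|f\|+Ce^{\kappa L}\|w\|_{L^2(\omega_T)}$. Extend the functional $(f,w|_{\omega_T})\mapsto f_n$ to $L^2(\Omega)\times L^2(\omega_T)$ with the same bound, by the Hahn--Banach theorem. The extension is represented by a pair $(r,h)$ with the stated properties.
\end{proof}

For the positive results it is convenient to encode the data in a norm. Let $L$ be a large integer and $\Lambda=L^3$. Let $\mathcal E$ be the span of the eigenfunctions with eigenvalue at most $\Lambda$, and set
\[
\mathcal B=\big\{v\in\mathcal E:\ \|v\|\le1,\ \ \|A^kv\|_{L^2(\omega)}\le\Lambda^ke^{-L}\text{ for all }k\ge0\big\},\qquad [X]=\sup_{v\in\mathcal B}|Xv| .
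\]
For a pair such as $G=(G_+,G_-)$ we take the larger of the two norms. If $X$ is holomorphic in $\xi$, then $\log[X]$ is subharmonic.

For a polynomial $Q=\sum Q_k\lambda^k$ put $|Q|=\sum|Q_k|\Lambda^k$. This norm is submultiplicative, and for $|z|\le\Lambda$ the polynomial $(Q-Q(z))/(\lambda-z)$ has norm at most $|Q|\deg Q$. Since $A/\Lambda$ maps $\mathcal B$ into itself,
\begin{align}\label{mult}
[QX]\le|Q|\,[X],\qquad[(z-\lambda)X]\ge(|z|-\Lambda)[X]\quad(z\in\C).
\end{align}
For $P=\sum P_{kj}\lambda^k\xi^j$ put $\|P\|_R=\sum|P_{kj}|\Lambda^k(RL)^j$. This norm is also submultiplicative, and it bounds $|P(\cdot,\xi)|$ for $|\xi|\le RL$.

We write $x\preceq y$ if $x\le e^{o(L)}y$ as $L\to\infty$, uniformly for $\xi$ in the stated range. The term $o(L)$ may depend on all parameters that are fixed as $L\to\infty$. For example, $[G]\preceq1$ and $[W]\preceq e^{|\Im\xi|}$.

\begin{lemma}\label{Lred}
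If $[(\cdot,\varphi_n)]\preceq e^{-\vartheta L}$ for some $\vartheta\in(0,1]$, then every $\theta\in(0,\vartheta)$ is admissible for $f_n$.
\end{lemma}

\begin{proof}
Let $\|f\|=1$ and $\|w\|_{L^2(\omega_T)}\le e^{-L}$. Let $w^b$ be the spectral projection of $w$ onto the eigenvalues at most $b=2L/T$. On $[T/2,T]$ we have $\|w-w^b\|\le e^{-L}$. On the same interval, $w^b$ differs from its Taylor polynomial of degree $5L$ at $t=T$ by at most $\sum_{k>5L}L^k/k!\le e^{-L}$. Hence this polynomial has norm at most $Ce^{-L}$ in $L^2(T/2,T;L^2(\omega))$. The Nikolskii and Markov inequalities \cite{BE} give
\[
\|A^kw^b(T)\|_{L^2(\omega)}\le CL\,(100L^2/T)^ke^{-L}\qquad(0\le k\le5L).
\]
For $k>5L$ and large $L$, the left side is at most $b^k\le\Lambda^ke^{-L}$. Thus $w^b(T)/(CL)\in\mathcal B$, and $|f_n|\le CLe^{\lambda_nT}[(\cdot,\varphi_n)]\le e^{-\theta L}$ for all large $L$.

Taking for $L$ the integer part of $-\log\|w\|_{L^2(\omega_T)}$, or letting $L\to\infty$ if this norm vanishes, proves \eqref{S} for small data. For the remaining data it follows from $|f_n|\le1$.
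\end{proof}

\subsection{Propagation of smallness}\label{sec24}
Fix an interval $(x_0-2a,x_0+2a)\subset\omega$, so that $a\le1/2$, and put $R_0=2e/a$. The first lemma uses the measurements to improve a bound for $W$ and $G$ near the origin.

\begin{lemma}\label{LA}
For $\gamma\in(0,1/4]$ there is $\eta\in(0,\gamma/4]$, depending only on $a$ and $\gamma$, with the following property. Let $0\le\vartheta\le1-2\gamma$. Let $P(\lambda,\xi)$ be polynomials, one for each large $L$, with $\deg_\xi P\le L$ and $\|P\|_{R_0}\le e^{\gamma L}$. If
\[
[PW]+[PG]\preceq e^{-\vartheta L}\qquad(\xi\in\R,\ |\xi|\le R_0L),
\]
then
\[
[PW]+[PG]\preceq e^{-(\vartheta+2\eta)L}\qquad(\xi\in\C,\ |\xi|\le\eta L).
\]
\end{lemma}

\begin{proof}
Put $M=e^{-\vartheta L}$. Below, $c\in(0,1]$ is an absolute constant that may decrease from line to line.

\emph{Step 1: splitting at $\omega$.} Let $\chi$ be the probability density supported in $[-a,a]$ with
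\[
\hat\chi(\xi)=\Big(\frac{\sin(a\xi/2L)}{a\xi/2L}\Big)^{2L}.
\]
On the real axis $|\hat\chi|\le\min\{1,(R_0L/e|\xi|)^{2L}\}$, and $|\hat\chi|\ge e^{-|\xi|}$ for complex $|\xi|\le L$. For $|\xi|\geq R_0L$ we have $|P(\cdot,\xi)|\le e^{\gamma L}(|\xi|/R_0L)^L$. Together with the hypothesis, this gives
\begin{align}\label{realbound}
(1+|\xi|)\,|\hat\chi|\,\big([PW]+[PG]\big)\preceq M\qquad(\xi\in\R).
\end{align}

For $v\in\mathcal B$ let $v^P$ be the function with Fourier transform $\hat\chi\,(PW)v$. It is supported in $|x-x_0|\le2$, and $\|v^P\|_{L^2(\R)}\preceq M$. On $I=(x_0-a,x_0+a)$ it depends only on the restrictions $A^kv|_\omega$. Since $|\xi^j\hat\chi|\le(R_0L)^j$ on $\R$ for $j\le L$,
\[
\|v^P\|_{L^2(I)}\le\|P\|_{R_0}e^{-L}\le Me^{-\gamma L}.
\]
Let $V_+v$ and $V_-v$ be $e^{ix_0\xi}$ times the Fourier transforms of the parts of $v^P$ to the right and to the left of $x_0+a$, respectively. Let $S_\pm=e^{i(x_0\mp1)\xi}\hat\chi PG_\pm$. Then
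\begin{align}\label{halfplanes}
[V_\pm]+[S_\pm]\preceq Me^{-a|\Im\xi|}\qquad(\pm\Im\xi\le0,\ |\xi|\le\gamma L).
\end{align}
For $V_+$ this follows from the support. For $V_-$ the interval $I$ contributes in addition at most $Me^{-\gamma L+a|\Im\xi|}\le Me^{-a|\Im\xi|}$. Finally, $e^{\pm ia\xi}S_\pm$ is bounded in the half-plane $\pm\Im\xi\le0$, so \eqref{realbound} and the maximum principle give the bound for $S_\pm$.

\emph{Step 2: comparison of two branches.} By \eqref{WH},
\begin{align}\label{Z}
Z:=(\psi-\lambda)V_+-S_+=S_--(\psi-\lambda)V_- .
\end{align}
Replace $\psi$ by $\xi^\alpha$, and use the first expression below the real axis and the second above it. This continues $Z$ from $\Re\xi>0$ to a holomorphic functional $Z^r$ on $\C\setminus(-\infty,0]$. By \eqref{halfplanes}, $[Z^r]\preceq Me^{-a|\Im\xi|}$ in the slit disc of radius $\gamma L$.

In that slit disc, consider the arcs $|\xi|=\gamma L$, $|\Im\xi|\ge\gamma L/2$. The map $\xi\mapsto\sqrt\xi$ shows that their harmonic measure is at least $c\sqrt{|\xi|/\gamma L}$ at the points with $|\xi|\le\gamma L/2$ and $|\arg\xi|\le3\pi/4$. At these points,
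\begin{align}\label{Zsmall}
[Z^r]\preceq Me^{-ca\sqrt{\gamma L|\xi|}} .
\end{align}
The continuation $Z^l$ from $\Re\xi<0$, defined with $(-\xi)^\alpha$, obeys the same bound for $|\arg(-\xi)|\le3\pi/4$. For $\pm\Im\xi<0$ we have
\[
Z^r-Z^l=\pm\big(\xi^\alpha-(-\xi)^\alpha\big)V_\pm,\qquad|\xi^\alpha-(-\xi)^\alpha|=2|\xi|^\alpha\sin\pi s .
\]
Let $\eta\le\gamma/4$ and $\Delta=a\sqrt{\gamma\eta}\,L$. It follows that $[V_\pm]\preceq Me^{-c\Delta}$ on a quarter of the circle $|\xi|=2\eta L$. The functional $V_\pm$ is entire, and $[V_\pm]\preceq Me^{4\eta L}$ on the whole circle. The two-constants theorem yields
\[
[V_\pm]\preceq Me^{4\eta L-c\Delta}\qquad(|\xi|\le\eta L).
\]
By \eqref{Z} and \eqref{Zsmall}, $S_\pm$ satisfies the same bound on $|\xi|=\eta L$.

\emph{Step 3: conclusion.} Dividing by $\hat\chi$ and the exponential factors, we get the bound $Me^{7\eta L-c\Delta}$ for $PW$ in the disc $|\xi|\le\eta L$, and for $PG$ on its boundary. The maximum principle for the entire functionals $PE_\pm$ then gives $[PW]+[PG]\preceq Me^{8\eta L-c\Delta}$ in the disc. Choose $\eta=(ca/10)^2\gamma$, so that $c\Delta=10\eta L$.
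\end{proof}

If $G$ had no cuts, it would be constant by Liouville's theorem. The next lemma is an approximate form of this fact, valid after multiplication by
\[
\Pi_m(\lambda,z)=\prod_{j=-m}^{m}\big(\lambda-e^{i\pi\alpha j}z\big)^m .
\]
We abbreviate $\Pi_m=\Pi_m(\lambda,\psi(\xi))$. Comparing roots shows that
\begin{align}\label{divides}
(z-\lambda)\,\Pi_m(\lambda,z)\ \text{ divides }\ \Pi_{m+1}(\lambda,e^{i\pi\alpha j}z)\qquad(j=-1,0,1).
\end{align}
We use the random walk
\begin{align}\label{walk}
\xi_0=\xi,\qquad\xi_{m}=\xi_{m-1}\exp(e^{i\nu_m}),
\end{align}
where the $\nu_m$ are independent and uniform on $[0,2\pi]$. The increments of $\log|\xi_m|$ are $\cos\nu_m$. Let $\delta(N,b)$ be the probability that $\cos\nu_1+\dots+\cos\nu_m>-b$ for all $m\le N$. By Donsker's theorem, $\delta(N,b)\to0$ as $(1+b)/\sqrt N\to0$.

\begin{lemma}\label{LB}
Let $1\le\rho\le\rho'\le L^{C}$, let $1\le N\le\lceil(\log L)^3\rceil$, and let $0\le\vartheta\le1$. Suppose that the polynomials $P(\lambda,\xi)$ satisfy $[PG]\preceq e^{L}$ for $|\xi|\le e^N\rho'$, and $[PG]\preceq e^{-\vartheta L}$ for $|\xi|\le\rho$. Then, with $\delta=\delta(N,\log(\rho'/\rho))$,
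\[
[\Pi_NPG]\preceq e^{-(\vartheta-2\delta)L}\qquad(|\xi|\le\rho').
\]
\end{lemma}

\begin{proof}
Fix $\xi$ with $\Re\xi\ne0$. Using \eqref{WH}, continue $\psi$ and $G$ from the half-plane containing $\xi$ to the points $\xi'=\xi e^z$, $|z|\le1$. Denote the continuations by $\tilde\psi$ and $\tilde G$. Suppose that $\xi'$ lies beyond the imaginary axis and $\Im\xi'>0$. Then $\tilde\psi=e^{\pm i\pi\alpha}\psi$, $\tilde G_-=G_-$ and $\tilde G_+=G_++(\tilde\psi-\psi)e^{i\xi'}W$ at $\xi'$. By \eqref{WH},
\begin{align}\label{cross}
(\psi-\lambda)\tilde G_+=(\tilde\psi-\lambda)G_++(\tilde\psi-\psi)e^{2i\xi'}G_- .
\end{align}
If $\Im\xi'<0$, the same holds with $G_+$ and $G_-$ interchanged and $e^{2i\xi'}$ replaced by $e^{-2i\xi'}$. In both cases the exponential has modulus at most one.

Since $\deg\Pi_{m+1}-\deg\Pi_m=4m+3$, we obtain from \eqref{divides} and \eqref{cross}, on either side of the axis,
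\[
[\Pi_{m+1}(\lambda,\tilde\psi)P\tilde G(\xi')]\le3(\Lambda+|\xi'|^\alpha)^{4m+3}\,[\Pi_mPG(\xi')] .
\]
The logarithm of the left side is subharmonic in $z$. Hence $U_m=\log[\Pi_mPG]$ satisfies
\[
U_{m+1}(\xi)\le\E\,U_m(\xi_1)+O\big(N(N+\log L)\big)\qquad(m<N,\ |\xi|\le e^N\rho').
\]

Start the walk at a point $|\xi|\le\rho'$; almost surely it never lands on the imaginary axis. Iterate the last inequality until the walk enters $|\xi|\le\rho$ or has made $N$ steps. The accumulated error is $O((\log L)^9)=o(L)$. If the walk has entered the disc, the final value is at most $-\vartheta L+o(L)$. Otherwise it is at most $L+o(L)$, and this event has probability at most $\delta$. Thus $U_N(\xi)\le(-\vartheta+2\delta)L+o(L)$.
\end{proof}

We can now pass from a fixed neighborhood of $\xi=0$ to the Fourier coefficient with no loss in the exponent.

\begin{lemma}\label{LC}
Let $\rho=\max\{1,(2\lambda_n)^{1/\alpha}\}$ and $0<\vartheta\le1$. If $[W]+[G]\preceq e^{-\vartheta L}$ for $|\xi|\le\rho$, then $[(\cdot,\varphi_n)]\preceq e^{-\vartheta L}$.
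\end{lemma}

\begin{proof}
Put $M=e^{-\vartheta L}$, $N=\lceil(\log L)^3\rceil$ and $\rho'=L^{4/\alpha}$.

\emph{Step 1: propagation to infinity.} Apply Lemma \ref{LB} with $P=1$. Here $\delta\to0$, so
\begin{align}\label{middle}
[\Pi_NG]\preceq M\qquad(|\xi|\le\rho').
\end{align}
In the annulus $\rho'/e\le|\xi|\le\rho'$ we have $|\psi|\ge\Lambda+1$. Hence $[G]\preceq M$ there, by \eqref{mult}.

Now let $|\xi|>\rho'$. The points $\xi'$ in \eqref{cross} satisfy $|\Im\xi'|\ge|\xi'|/2$. Therefore \eqref{cross} and \eqref{mult} give $[\tilde G(\xi')]\le(1+CL^3|\xi|^{-\alpha})[G(\xi')]$. Also, $\E|\xi_1|^{-\alpha}=(1+c_\alpha)|\xi|^{-\alpha}$ with $c_\alpha>0$. For large $L$, the function
\[
U(\xi)=\log[G(\xi)]+L^4|\xi|^{-\alpha}
\]
thus satisfies $U(\xi)\le\E\,U(\xi_1)$ when $|\xi|>\rho'$. It is bounded above on $|\xi|\ge\rho'/e$, and the walk almost surely enters the annulus. By optional stopping, $U(\xi)$ is at most the supremum of $U$ over the annulus. So $[G]\preceq M$ for all $|\xi|\ge\rho'$, and \eqref{WH} gives
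\begin{align}\label{far}
[G]+|\xi|^\alpha[W]\preceq M\qquad(\xi\in\R,\ |\xi|\ge\rho').
\end{align}

\emph{Step 2: approximate division by $\lambda-\lambda_n$.} Let $D_\pm=\{|\xi|\ge\rho,\ \pm\Im\xi\le0\}$, and let $\psi_\pm$ be the branch of $\xi^\alpha$ on $D_\pm$ that is positive on the positive axis. On $D_\pm$ define the following polynomials in $\lambda$:
\[
K_\pm=\frac{\Pi_{N+1}(\lambda,\psi_\pm)}{\Pi_{N+1}(\lambda_n,\psi_\pm)},\qquad Q_\pm=\frac{1-K_\pm}{\lambda-\lambda_n}.
\]
By the choice of $\rho$, $K_\pm$ is a product of $O(N^2)$ linear factors of norm at most $2\Lambda+2$. Hence $|K_\pm|+|Q_\pm|\preceq1$ uniformly on $D_\pm$. For real $\xi$, \eqref{divides} shows that $(\psi-\lambda)\Pi_N$ divides $K_\pm$, and the quotient has norm $\preceq1$ when $|\xi|\le\rho'$. From \eqref{WH}, \eqref{middle} and \eqref{far} we obtain
\begin{align}\label{Ksmall}
[K_\pm G]+|\xi|^\alpha[K_\pm W]\preceq M\qquad(\xi\in\R,\ |\xi|\ge\rho).
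\end{align}

\emph{Step 3: contour integration.} The function $\check\varphi(x)=\varphi_n(-x)$ is an eigenfunction with eigenvalue $\lambda_n$. Set $\Phi=W\check\varphi$, $\Gamma_\pm=G_\pm\check\varphi$ and
\[
X_\pm=e^{\mp i\xi}\big(\Gamma_\pm W-\Phi G_\pm\big).
\]
Identity \eqref{WH} gives $X_++X_-=(\lambda-\lambda_n)\Phi W$. Since $Q_+-Q_-=Q_+K_--Q_-K_+$, for real $|\xi|\ge\rho$ we have
\[
\Phi W-Q_+X_+-Q_-X_-=\Phi K_+W+(Q_+K_--Q_-K_+)X_- .
\]
By \eqref{decay} and \eqref{Ksmall}, the right side has norm $\preceq M|\xi|^{-1-s}$, which is integrable.

The functional $Q_\pm X_\pm$ is bounded and continuous on $D_\pm$, holomorphic inside, and $O(|\xi|^{-1-s})$ on the real axis. By Cauchy's theorem, its integral over $\R\setminus(-\rho,\rho)$ equals, up to sign, its integral over the semicircle $|\xi|=\rho$ in $D_\pm$. To justify this at infinity, insert the factor $(1\pm i\epsilon\xi)^{-2}$ and let $\epsilon\downarrow0$. On the semicircles $[Q_\pm X_\pm]\preceq M$ by hypothesis, and likewise $[\Phi W]\preceq M$ on $(-\rho,\rho)$. Plancherel's formula $2\pi(\cdot,\varphi_n)=\int_\R\Phi W\,d\xi$ finishes the proof.
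\end{proof}

\subsection{A polynomial filter}\label{sec25}
The multiplier $\Pi_N$ is not a polynomial in $\xi$, so it cannot be used in Lemma \ref{LA}. We replace it by a polynomial that is almost divisible by it. This is the only place where arithmetic enters the positive results.

\begin{lemma}\label{LD}
Given $0<\eta<1<R$, an integer $N\ge1$ and $\kappa\in(0,1)$, there is $q_0$, independent of $s$, with the following property. Let $s$ be irrational, or rational with reduced denominator at least $q_0$. Then for all large $L$ there is a polynomial $F(\lambda,\xi)$ such that:
\begin{enumerate}
\item[(a)] $\deg_\xi F\le\kappa L$ and $\|F\|_R\le e^{\kappa L}$;
\item[(b)] for real $\xi$ with $\eta L\le|\xi|\le RL$, we have $F(\cdot,\xi)=Q\,\Pi_N+Q'$, where $Q,Q'$ are polynomials in $\lambda$ with $|Q|\preceq e^{\kappa L}$ and $|Q'|\preceq e^{-3L}$;
\item[(c)] $|F(\cdot,\xi)-1|\to0$ as $L\to\infty$, uniformly for $\xi$ in bounded subsets of $\C$.
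\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
d=\deg\Pi_N,\quad B=2\log(R/\eta)+2\pi N,\quad D=2eBe^{20d/\kappa},\quad q_0=\lceil2D\rceil,\quad J=\lfloor\kappa L/4d\rfloor .
\]
By the assumption on $s$, there is an integer $k_*$, independent of $L$, such that $\{sk+j:\ 0\le k\le k_*,\ j\in\mathbb Z\}$ meets every closed interval of length $1/2D$. For $0\le l<J$ choose a point of this set
\[
\beta_l=sk_l+j_l\in\Big[\frac{J+l}{D},\frac{J+l+1/2}{D}\Big].
\]
Then $j_l\ge J/D-k_*>0$ for large $L$.

Let $c_l=\prod_{m\ne l}\beta_m/(\beta_m-\beta_l)$ be the Lagrange weights for extrapolation from these nodes to $0$. Since $\beta_m\le2J/D$ and $|\beta_m-\beta_l|\ge|m-l|/2D$,
\[
\sum_l|c_l|\le\sum_l\frac{(4J)^{J-1}}{l!\,(J-1-l)!}\le(8e)^J .
\]
Apply the Hermite--Genocchi formula for the interpolation error to $\beta\mapsto e^{\beta\tau}$. For $\Re\tau\le0$, $|\tau|\le B$ and large $L$, it gives
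\begin{align}\label{Lag}
\Big|1-\sum_lc_le^{\beta_l\tau}\Big|\le\frac{B^J}{J!}\prod_l\beta_l\le\Big(\frac{2eB}{D}\Big)^J\le e^{-4L}.
\end{align}

Define
\[
F_0(\lambda,\xi)=1-\sum_lc_l\Big(\frac{\lambda}{(RL)^\alpha}\Big)^{k_l}\Big(\frac{\xi}{RL}\Big)^{2j_l},\qquad F=F_0^{\,d}.
\]
For large $L$ we have $\deg_\xi F_0\le4J$ and $\|F_0\|_R\le1+\Lambda^{k_*}(8e)^J\le e^{4J}$. This proves (a). For bounded $\xi$,
\[
|F_0(\cdot,\xi)-1|\le\Lambda^{k_*}(8e)^J(|\xi|/RL)^{2J/D-2k_*}\to0,
\]
which proves (c).

Let $\xi$ be as in (b), and let $z=e^{i\pi\alpha j}|\xi|^\alpha$, $|j|\le N$, be a root of $\Pi_N$. Put $\tau=2\log(|\xi|/RL)+2\pi ij$. As the $j_l$ are integers, $F_0(z,\xi)=1-\sum c_le^{\beta_l\tau}$. So \eqref{Lag} gives $|F_0(z,\xi)|\le e^{-4L}$. Moreover,
\[
F_0(\lambda,\xi)=(\lambda-z)Q_z(\lambda)+F_0(z,\xi),\qquad|Q_z|\le k_*e^{4J}.
\]
Multiplying these identities over the $d$ roots of $\Pi_N$, counted with multiplicity, proves (b).
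\end{proof}

\section{Main results}\label{sec3}
We first prove the stability estimates. The idea is to alternate Lemma \ref{LA}, which gains a fixed amount in the exponent near the origin, with Lemmas \ref{LB} and \ref{LD}, which carry that gain to all relevant frequencies at a smaller cost.

\begin{theorem}\label{th1}
Let $\omega\subset\Omega$ be nonempty and open, $T>0$, $0<s\le1/2$, and $\sigma\in W^{1,\infty}(0,T)$ with $\sigma(0)\ne0$.
\begin{enumerate}
\item[(i)] There is $\theta_0>0$, depending only on $\omega$, that is admissible for every $f_n$.
\item[(ii)] For every $\theta\in(0,1)$ there is $q_0$, depending only on $\omega$ and $\theta$, such that $\theta$ is admissible for every $f_n$ whenever $s$ is irrational, or $s=p/q$ in lowest terms with $q\ge q_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{LA} applies with $P=1$, $\vartheta=0$ and $\gamma=1/4$. It gives $[W]+[G]\preceq e^{-2\eta L}$ for $|\xi|\le\eta L$. By Lemmas \ref{LC} and \ref{Lred}, $\theta_0=\eta$ is admissible.

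(ii) We fix the parameters in the following order. Choose $\gamma\in(0,1/4]$ with $1-2\gamma>\theta$, and take $\eta$ from Lemma \ref{LA}. Choose $N\ge1$ with $\delta(N,\log(R_0/\eta))\le\eta/4$. Put $R=e^NR_0$ and $\kappa=\gamma\eta$. Finally, take $q_0$ and $F$ from Lemma \ref{LD}, with $N+1$ in place of $N$. The number $q_0$ depends only on $a$ and $\theta$.

We claim that, for each integer $m\ge0$ with $m\eta\le1-2\gamma$,
\begin{align}\label{ind}
[F^mW]+[F^mG]\preceq e^{-m\eta L}\qquad(\xi\in\R,\ |\xi|\le R_0L).
\end{align}
This holds for $m=0$. Assume it for some such $m$. Since $m\kappa\le\gamma$, we have $\deg_\xi F^m\le L$ and $\|F^m\|_R\le e^{\gamma L}$. Lemma \ref{LA} gives
\begin{align}\label{gain}
[F^mW]+[F^mG]\preceq e^{-(m+2)\eta L}\qquad(|\xi|\le\eta L).
\end{align}
Note that $(m+2)\eta\le1$. Lemma \ref{LB}, with $\rho=\eta L$ and $\rho'=R_0L$, bounds $\Pi_NF^mG$ for $|\xi|\le R_0L$. Combining this bound with \eqref{divides} and \eqref{WH}, we get
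\[
[\Pi_{N+1}F^mW]+[\Pi_{N+1}F^mG]\preceq e^{-(m+3/2)\eta L}\qquad(\xi\in\R,\ |\xi|\le R_0L).
\]
For real $\xi$ with $\eta L\le|\xi|\le R_0L$, Lemma \ref{LD}(b) now yields
\[
[F^{m+1}W]+[F^{m+1}G]\preceq e^{\kappa L-(m+3/2)\eta L}+e^{-2L}\preceq e^{-(m+1)\eta L},
\]
because $\kappa\le\eta/4$. For $|\xi|\le\eta L$ the same bound follows from \eqref{gain} and Lemma \ref{LD}(a). This proves the claim. The number of steps is at most $1/\eta$, independently of $L$.

Take the largest $m$ with $m\eta\le1-2\gamma$. On the fixed disc of Lemma \ref{LC}, Lemma \ref{LD}(c) gives $[X]\le2[FX]$ for every functional $X$ when $L$ is large. Hence \eqref{gain} implies $[W]+[G]\preceq e^{-(1-2\gamma)L}$ on that disc. Lemmas \ref{LC} and \ref{Lred} show that $\theta$ is admissible.
\end{proof}

The next theorem shows that the arithmetic hypothesis in Theorem \ref{th1}(ii) cannot be removed.

\begin{theorem}\label{th2}
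Under the assumptions of Theorem \ref{th1}, suppose that $\omega$ is not dense in $\Omega$.
\begin{enumerate}
\item[(i)] The exponent $\theta=1$ is not admissible for any $f_n$.
\item[(ii)] If $s$ is rational, there is $\theta_1<1$, depending only on $s$, $\omega$ and $T$, such that $\Theta_n(s)\le\theta_1$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an interval $(x_1-b,x_1+b)\subset\Omega\setminus\omega$. Let $\theta$ be admissible for $f_n$, and take $\kappa$, $h$ and $r$ from Lemma \ref{Ldual}. All constants below are independent of $L$.

\emph{Step 1: an auxiliary function.} For $z\in\C$ set
\[
H(z)=\int_0^Te^{-tz}h(t)\,dt,\qquad Y(z)=\varphi_n-(z-\lambda_n)\int_0^T\!\!\int_0^te^{-(t-\tau)z}e^{-\tau A}h(t)\,d\tau\,dt .
\]
Since $(A-z)\int_0^te^{-(t-\tau)z}e^{-\tau A}d\tau=e^{-tz}-e^{-tA}$, formula \eqref{dual} gives
\begin{align}\label{Yeq}
(A-z)Y(z)=-(z-\lambda_n)\big(H(z)+r\big).
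\end{align}
Thus $Y$ is entire with values in $D(A)$, and
\begin{align}\label{Ybound}
\|AY(z)\|+(1+|z|)\|H(z)\|\le C(1+|z|)^2e^{\kappa L+T\max(-\Re z,0)} .
\end{align}

Split $H=H_++H_-$, where $H_\pm$ is supported in $\pm(x-x_1)\ge b$. For $\Re\xi>0$ put $z=\xi^\alpha$; then $\Re z\ge0$ because $\alpha\le1$. By \eqref{WH} and \eqref{Yeq}, the following two expressions agree:
\begin{align*}
\Psi(\xi)&:=e^{ix_1\xi}\Big(e^{-i\xi}G_+(\xi)Y(z)-(z-\lambda_n)\widehat{H_+(z)}(\xi)\Big)\\
&\phantom{:}=-e^{ix_1\xi}\Big(e^{i\xi}G_-(\xi)Y(z)-(z-\lambda_n)\big(\widehat{H_-(z)}(\xi)+\hat r(\xi)\big)\Big).
\end{align*}
At $\mu=\lambda_n^{1/\alpha}$, Lemma \ref{Leig} gives
\begin{align}\label{value}
|\Psi(\mu)|=|G_+(\mu)\varphi_n|>0,
\end{align}
and this value does not depend on $L$.

\emph{Step 2: decay on the positive axis.} Use the first expression for $\Im\xi\le0$ and the second for $\Im\xi\ge0$. This gives
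\[
|\Psi(\xi)|\le C|1+\xi|^2\big(e^{\kappa L-b|\Im\xi|}+e^{-L+2|\Im\xi|}\big).
\]
In the half-disc $\Re\xi>0$, $|\xi|<L/3$, the second exponential is at most the first. On the boundary of this half-disc, the harmonic function $\Re(\xi\log(3\xi/L))$ is at least $-\frac\pi2|\Im\xi|$. The maximum principle applied to $\log|\Psi/(1+\xi)^2|-\frac{2b}\pi\Re(\xi\log(3\xi/L))$ gives
\begin{align}\label{Carl}
|\Psi(\xi)|\le C(1+\xi)^2\exp\Big(\kappa L-\frac{2b}{\pi}\,\xi\log\frac{L}{3\xi}\Big)\qquad(0<\xi<L/3).
\end{align}
If $\theta=1$, then $\kappa=0$, and letting $L\to\infty$ at $\xi=\mu$ contradicts \eqref{value}. This proves (i).

\emph{Step 3: rational orders.} Let $s=p/q$, and write $\xi=\zeta^q$, $z=\zeta^{2p}$. Insert $G_+=E_++\ell(i\xi)e^{i\xi}W$ into the first expression for $\Psi$. We find
\[
\Psi=\Psi_0(\zeta)+\Psi_1(\zeta)\log\zeta
\]
with $\Psi_0$ and $\Psi_1$ entire, and $\Psi_1=0$ unless $s=1/2$. Lemma \ref{LWH} and \eqref{Ybound} give
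\begin{align}\label{growth}
|\Psi_0(\zeta)|+|\Psi_1(\zeta)|\le Ce^{\kappa L+(T+5)|\xi|}.
\end{align}

Let $0<\eta<1/6$. In the variable $\log\zeta$, consider the rectangle $\eta L/2<|\xi|<4\eta L$, $|\arg\zeta|<3\pi$, with the segment $\eta L\le|\xi|\le2\eta L$, $\arg\zeta=0$ removed. Up to translation this domain depends only on $q$. Hence the harmonic measure of the segment is at least some $c_q>0$ at the points $|\xi|=\eta L$, $|\arg\zeta|\le2\pi$. At these points \eqref{Carl} and \eqref{growth} give
\[
|\Psi|\preceq\exp\Big(\kappa L+4(T+5)\eta L-\frac{2b}{\pi}c_q\,\eta L\log\frac1{6\eta}\Big).
\]
Fix $\eta=\eta(q,b,T)$ so small that the right side is at most $e^{(\kappa-\eta)L}$.

The values of $\Psi$ on two consecutive sheets differ by $2\pi i\Psi_1$. So first $\Psi_1$, and then $\Psi_0$, is $\preceq e^{(\kappa-\eta)L}$ in modulus on the whole circle $|\zeta|^q=\eta L$. By the maximum principle, $|\Psi(\mu)|\preceq e^{(\kappa-\eta)L}$. In view of \eqref{value}, this forces $\kappa\ge\eta$, that is, $\theta\le\theta_1:=1/(1+\eta)$.
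\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th2}, for each $n$ the function $s\mapsto1-\Theta_n(s)$ on $(0,1/2]$ vanishes exactly at the irrational points, and it is continuous exactly at those points.
\end{corollary}

\begin{proof}
The first assertion follows from Theorems \ref{th1} and \ref{th2}, and it implies discontinuity at each rational point. Given $\theta<1$, an irrational point has a neighborhood containing no fraction with denominator below $q_0$. In that neighborhood $\theta\le\Theta_n\le1$.
\end{proof}

\section{Optimal control problem: rates for the penalized HUM}\label{sec4}
We now turn \eqref{S} into a reconstruction formula, using the penalized problem of \cite{Boy,GVZ}. For $h\in L^2(\omega_T)$ let $\phi$ solve
\[
-\partial_t\phi+A\phi=h\mathbf 1_\omega\quad\text{in }(0,T),\qquad\phi(T)=\varphi_n .
\]
Let $h_\varepsilon$ be the unique minimizer of
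\[
J_\varepsilon(h)=\frac12\|h\|^2_{L^2(\omega_T)}+\frac\varepsilon2\|\phi(0)\|^2 ,
\]
and let $\phi_\varepsilon$ be its state. As in \cite{GVZ}, the parameter $\varepsilon$ is large. Let $y_\varepsilon\in L^2(\omega_T)$ solve the Volterra equation
\[
\sigma(0)y_\varepsilon(t)+\int_t^T\sigma'(\tau-t)y_\varepsilon(\tau)\,d\tau=h_\varepsilon(t).
\]

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th1}, an exponent $\theta\in(0,1]$ is admissible for $f_n$ if and only if $J_\varepsilon(h_\varepsilon)\le C\varepsilon^{1-\theta}$ for some $C$ and all $\varepsilon\ge1$. In that case, let $\|f\|\le M$, and let the measurement $U$ satisfy $\|U-u_t\|_{L^2(\omega_T)}\le\delta$ with $0<\delta\le M$. Then, for $\varepsilon=(M/\delta)^2$,
\begin{align}\label{rec}
\Big|f_n+e^{\lambda_nT}\iint_{\omega_T}U\,y_\varepsilon\,dx\,dt\Big|\le CM^{1-\theta}\delta^\theta .
\end{align}
\end{theorem}

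\begin{proof}
We have $\phi(0)=e^{-\lambda_nT}\varphi_n+\int_0^Te^{-tA}h(t)\,dt$. If $\theta$ is admissible, apply Lemma \ref{Ldual} with $e^{-L}=\varepsilon^{-\theta/2}$ and use the control $-e^{-\lambda_nT}h$. This gives $J_\varepsilon(h_\varepsilon)\le C\varepsilon^{1-\theta}$.

Conversely, this bound implies $\|h_\varepsilon\|_{L^2(\omega_T)}\le C\varepsilon^{(1-\theta)/2}$ and $\|\phi_\varepsilon(0)\|\le C\varepsilon^{-\theta/2}$. Pairing $\phi_\varepsilon(0)$ with $f$ gives
\[
e^{-\lambda_nT}f_n+\iint_{\omega_T}w\,h_\varepsilon\,dx\,dt=\int_\Omega f\,\phi_\varepsilon(0)\,dx .
\]
Estimate \eqref{S} follows on taking $\varepsilon=T\|f\|^2/\|w\|^2_{L^2(\omega_T)}\ge1$, or on letting $\varepsilon\to\infty$ if the denominator vanishes.

Finally, \eqref{Duh} gives $\iint_{\omega_T} w\,h_\varepsilon=\iint_{\omega_T} u_t\,y_\varepsilon$, and $\|y_\varepsilon\|_{L^2(\omega_T)}\le C\|h_\varepsilon\|_{L^2(\omega_T)}$. The left side of \eqref{rec} is therefore at most $C(M\varepsilon^{-\theta/2}+\delta\varepsilon^{(1-\theta)/2})$, which is the stated bound.
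\end{proof}

In particular, suppose that $\omega$ is not dense. At irrational $s<1/2$ the optimal cost $J_\varepsilon(h_\varepsilon)$ tends to infinity, but more slowly than any power of $\varepsilon$. At rational $s\le1/2$ it exceeds a fixed positive power of $\varepsilon$ along a sequence $\varepsilon\to\infty$.

\section{Conclusion}\label{sec5}
Below the null controllability threshold, each Fourier coefficient of a source with a known $L^2$ bound can still be recovered at a H\"older rate by penalized controls. For irrational orders the exponent can be taken arbitrarily close to one. For rational orders and a non-dense observation set it cannot.

Several questions remain open. We have not determined $\Theta_n(p/q)$, nor the sharp rate at which it tends to one as $q\to\infty$. We have not tracked how the constant in \eqref{S} depends on $n$ and $s$. The results therefore concern each fixed coefficient as the noise tends to zero, and they do not predict the noise level at which the arithmetic becomes visible in computations. Finally, the proofs use the Fourier transform in one complex variable, and we do not know whether the same dichotomy holds in higher dimensions.

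\end{document}
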